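# The cost of a stable eigenspace: a topological sum rule and some applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allez and Bouchaud measure the stability of a spectral window by comparing it with a window of the perturbed matrix that is wider by a margin $\delta$. We ask whether their estimates can be achieved by an actual subspace, chosen between the two windows by an arbitrary, possibly random, rule. We consider a bulk window of an $N\times N$ GOE matrix and GOE noise of size $\varepsilon$, where $\varepsilon^2$ and $\delta$ are small but at least $N^{\gamma-1}$ for a fixed $\gamma>0$. As $\delta\to0$, a subspace whose principal angles all tend to zero must move, in mean square, by at least *twice* their prediction. This factor two is optimal. The least possible mean square of the largest angle is of order $\min(1,\varepsilon^2\ln(1/\delta)/\delta)$. The lower bounds come from a topological obstruction. They also hold for Gaussian sample covariance matrices with a regular population spectrum and uniformly random eigenvectors.

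## 1. Introduction

In the bulk of a large symmetric matrix, neighbouring levels are so close that a very weak perturbation mixes their eigenvectors. Even the span of all the eigenvectors in a window $[a,b]$ loses directions through the two endpoints.

Allez and Bouchaud [1] get round this by comparing the window $[a,b]$ of $H_0$, of dimension $P$, with the larger window $[a-\delta,b+\delta]$ of $H_1=H_0+\varepsilon W$. Let $W$ belong to the Gaussian Orthogonal Ensemble (GOE), and let $\rho$ be the density of states. To leading order, their mean overlap distance $\overline D$ satisfies

$$
2P\overline D=N\varepsilon^2\int_a^b dx\int_{y\notin[a-\delta,b+\delta]}dy\,\frac{\rho(x)\rho(y)}{(x-y)^2}
\ \underset{\delta\to0}{\sim}\ 
\mathcal A:=\big(\rho(a)^2+\rho(b)^2\big)N\varepsilon^2\ln\frac1\delta. \tag{1.1}
$$

The logarithm is that of the orthogonality catastrophe [3, 4]. The formula is perturbative in [1], and is extended in [2] to $\varepsilon\to0$ at any rate, for fixed $\delta$. It is also predicted in [1] that the largest squared angle is of order $\varepsilon^2/\delta$.

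These results say that a small space nearly lies in a large one. They do not provide a subspace that stays in place, which applications often require. A state of free fermions is a subspace, and two states overlap only if their dimensions agree. An investor who hedges a space of risk factors must trade whenever that space moves. The margin leaves much freedom, since any subspace between the two windows could be used. How well can the best choice do?

For $H_0$ in the GOE, in the range given in the abstract, Theorem 5.1 gives two answers.

* If the largest principal angle tends to zero and $\delta\to0$, the mean sum of the squared sines of the angles is at least $(2-o(1))\mathcal A$. The constant $2$ is attained.
* The optimal mean square of the largest angle is of order $\min(1,\varepsilon^2\ln(1/\delta)/\delta)$.

In particular, for $\varepsilon^2\ll\delta\le\varepsilon^2\ln(1/\varepsilon)$, the inclusion of [1] holds up to a vanishing angle, and yet no intermediate subspace is stable.

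The closest earlier results are the following. The Davis–Kahan theorem [5] needs a gap, and its gap-free form [6] is again a statement of inclusion. Wahl [7] uses an equivariant Cramér–Rao inequality to bound from below the error in estimating a *prescribed* eigenspace. We borrow that tool, which accounts for one of our two copies of $\mathcal A$. The second copy concerns the part of the subspace that the rule is free to choose, and to our knowledge it is new.

Continuous families of intermediate projectors are the spectral sections of Melrose and Piazza [8], whose existence is a topological question. The obstruction that we use is the sign change of real eigenvectors found by Herzberg and Longuet-Higgins [9]. We make it quantitative for rules that are only measurable. The rules may share a random seed, as in replicable learning [10].

Section 2 sets up the models. Section 3 proves the lower bound, and Section 4 constructs a rule that matches it. Sections 5 and 6 treat the GOE and covariance matrices. Three technical proofs are given in the appendices.

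## 2. Selection rules and statistical tools

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\dagger$ for transposition. Fix $\gamma\in(0,1)$, a continuous compactly supported probability density $\rho$, and $a<b$ with $\rho(a),\rho(b)>0$. Put $\ell=N^{\gamma/4}$.

A spectrum $\lambda_1>\dots>\lambda_N$ is *regular* if it is bounded by a fixed constant and

$$
\Big|\#\{i:\lambda_i\in U\}-N\int_U\rho\,\Big|\le\ell\qquad\text{for every interval }U. \tag{2.1}
$$

Let $H_0=O\,\mathrm{diag}(\lambda_i)\,O^\dagger$, with $O$ Haar distributed on the orthogonal group. We consider two noise models, each with its perturbative mean squared overlaps $w_{ij}$.

**(G)** $H_1=H_0+\varepsilon W$, where $W$ is a GOE matrix with off-diagonal variance $1/N$. Here
$$w_{ij}=\frac{\varepsilon^2}{N(\lambda_i-\lambda_j)^2},\qquad \kappa(x)=\rho(x)^2.$$

**(C)** All $\lambda_i$ and $a$ are positive, and $H_1$ is the empirical covariance of $T$ independent $\mathcal N(0,H_0)$ vectors. Here
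$$\varepsilon^2=\frac NT,\qquad w_{ij}=\frac{\lambda_i\lambda_j}{T(\lambda_i-\lambda_j)^2},\qquad \kappa(x)=x^2\rho(x)^2.$$

In both models we set $n=N\varepsilon^2$ and $\mathcal A=(\kappa(a)+\kappa(b))\,n\ln(1/\delta)$. Unless stated otherwise, $N$ is large, $\delta$ is small, and

$$
N^{\gamma-1}\le\varepsilon^2\le\delta,\qquad\text{so that}\quad N\delta\ge n\ge\ell^4. \tag{2.2}
$$

Constants $c,C$ depend only on the fixed data, and subscripts show any further dependence. The symbol $o(1)$ refers to $N\to\infty$, $\delta\to0$. By (2.1), the sum of $w_{ij}$ over $\lambda_i\in[a,b]$ and $\lambda_j\notin[a-\delta,b+\delta]$ is $(1+o(1))\mathcal A$. This sum is the quantity $2P\overline D$ of [1].

A **selection rule** assigns measurably to each symmetric matrix $H$ an orthogonal projector $\Pi(H)$ with

$$
\mathbf 1_{[a,b]}(H)\le\Pi(H)\le\mathbf 1_{[a-\delta,b+\delta]}(H). \tag{2.3}
$$

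It need not commute with $H$. It may depend on all the parameters and on a random seed, independent of $(H_0,H_1)$, which is the same for both matrices. With $\Delta=\Pi(H_1)-\Pi(H_0)$, define

$$
\mathcal R=\mathbb E\|\Delta\|^2,\qquad\mathcal S=\tfrac12\mathbb E\|\Delta\|_2^2.
$$

A sequence of rules is **stable** if $\mathcal R\to0$.

If the two ranks agree and $\theta_i$ are the principal angles, then $\|\Delta\|=\max\sin\theta_i$ and $\frac12\|\Delta\|_2^2=\sum\sin^2\theta_i$. For the overlap matrix $G$ of [1], the quantity $-\ln\det G^\dagger G$ is at least $\sum\sin^2\theta_i$, and is equivalent to it as $\|\Delta\|\to0$. Thus $\mathcal S$ is the quantity to compare with $\mathcal A$.

Write $x\wedge y=xy^\dagger-yx^\dagger$. For antisymmetric $X$, let $\partial_X$ be the derivative along $Oe^{tX}$, and put $\partial_{ij}=\partial_{e_i\wedge e_j}$. Let $\mathbb E_O$ average over the noise at fixed $O$. Every bounded real function $f$ of $H_1$ satisfies the Cramér–Rao inequality

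$$
\sum_{i<j}w_{ij}\,(\partial_{ij}\mathbb E_Of)^2\le\operatorname{Var}_Of. \tag{2.4}
$$

Indeed, work in the eigenbasis of $H_0$. The score associated with $\partial_{ij}$ is $\pm N(\lambda_i-\lambda_j)W_{ij}/\varepsilon$ in model (G). In model (C), with samples $x^t$, it is $\pm(\lambda_i^{-1}-\lambda_j^{-1})\sum_tx_i^tx_j^t$. These scores are centred and orthogonal, with variances $1/w_{ij}$, so (2.4) is Bessel's inequality.

## 3. A topological sum rule

Let $M$ index the eigenvalues within distance $2\delta$ of $\{a,b\}$. Split the other indices into $I$, inside $[a,b]$, and $J$, outside. Blocks such as $\Delta_{MM}$ are taken in the eigenbasis of $H_0$.

**Theorem 3.1.** *For every $\alpha>0$ there is $\eta>0$ with the following property. In either model, assume that the spectrum is regular, that (2.2) holds, and that $\delta\le\eta$ and $N\ge1/\eta$. Let $\Pi_0,\Pi_1$ be measurable projector-valued functions, with $\Pi_0$ satisfying (2.3), and put $\Delta=\Pi_1(H_1)-\Pi_0(H_0)$. If $\mathbb E\|\Delta\|\le\eta$, then*

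$$
\boxed{\ \mathbb E\|\Delta_{IJ}\|_2^2\ge(1-\alpha)\mathcal A,\qquad
\tfrac12\,\mathbb E\|\Delta_{MM}\|_2^2\ge(1-\alpha)\mathcal A.\ } \tag{3.1}
$$

The second inequality says that the motion of the distant eigenvectors must be reproduced among the $O(N\delta)$ levels near the endpoints.

Here is the idea. Rotate by $\pi$ a plane spanned by one inner and one outer direction. The inner eigenspace describes a Möbius band. When the noise exceeds the level spacing, this loop can be closed up and contracted while a stable subspace varies continuously. The part of the subspace lying in $M$ must therefore describe a second Möbius band, which requires a rotation by at least $\pi$.

In the proof, $\beta>0$ is a small constant, and $\eta$ is chosen last.

### 3.1. Averaging over the noise

Put
$$F(O)=\mathbb E_O\Pi_1(H_1),\qquad \hat F=O^\dagger FO,\qquad F_M=\mathbf 1_M\hat F\mathbf 1_M.$$
These are smooth functions of $O$, and $0\le F\le1$.

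Choose two $1/\delta$-Lipschitz functions $\chi,\chi'$ with values in $[0,1]$. The function $\chi$ equals $1$ on the eigenvalues indexed by $I$ and vanishes outside $[a,b]$. The function $\chi'$ equals $1$ on those indexed by $J$ and vanishes on $[a-\delta,b+\delta]$. Define the defect

$$
\varphi(O)=\|F-F^2\|+\|(1-F)\chi(H_0)\|+\|F\chi'(H_0)\|.
$$

Each term is at most $\|F-\Pi_0(H_0)\|$, so $\mathbb E\varphi\le3\eta$. The spectrum of $F$ lies within $2\varphi$ of $\{0,1\}$, and

$$
\|\hat F-\mathbf 1_I-F_M\|\le2\varphi. \tag{3.2}
$$

Let $|X|_w^2=\sum_{i<j}X_{ij}^2/w_{ij}$. Applying (2.4) to $\langle x,\Pi_1x\rangle$ for unit vectors $x$ gives
$$\|\partial_XF\|\le|X|_w.$$
The Lipschitz property gives $\|\partial_X\chi(H_0)\|_2\le C\varepsilon|X|_w/(\delta\sqrt N)\le C|X|_w$, and likewise for $\chi'$. Hence $\varphi$ is Lipschitz, with $|\partial_X\varphi|\le C|X|_w$. By duality,

$$
\sum_{i<j}w_{ij}|\partial_{ij}\varphi|^2\le C\qquad\text{almost everywhere.} \tag{3.3}
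$$

For $A\subset I\cup J$, put
$$\Phi(A)=\sum_{\substack{i,j\in A\\ i<j}}w_{ij}\,\mathbb E\|\partial_{ij}F_M\|_2^2.$$
This set function is superadditive. The rotations in this sum fix the columns of $O$ indexed by $M$. We may therefore apply (2.4) to each entry of that block, which gives

$$
\Phi(I\cup J)\le\mathbb E\|\Delta_{MM}\|_2^2. \tag{3.4}
$$

### 3.2. A family of random reflections

We work near $a$; the construction near $b$ is identical. Choose a small fixed neighbourhood of $a$ on which $\kappa$ is bounded below, disjoint from the one chosen for $b$. Take a set $\Sigma$ of consecutive indices, of cardinality a power of two, whose eigenvalues lie in this neighbourhood and include all those within some fixed distance of $a$. By (2.1) and (2.2),

$$
w_{ij}\ge\frac{cn}{(|i-j|+\ell)^2}\ge\frac{c\,\ell^2}{(i-j)^2}\qquad(i\ne j\text{ in }\Sigma). \tag{3.5}
$$

A *block* is a dyadic subinterval of $\Sigma$. Fix $L\ge2$. A family of blocks is *$L$-close* if its union lies in an interval of at most $L$ times the size of its smallest member. Let $\mathcal K$ be the simplicial complex whose simplices are the $2L$-close families of at most three blocks.

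*Every loop whose consecutive vertices are $L$-close is contractible in $\mathcal K$.* To see this, replace all its vertices of minimal size $m$ by their parents. The old and new endpoints of an affected edge lie in an interval of size at most $(L+2)m\le2Lm$. The replacement is therefore a homotopy in $\mathcal K$, and the new edges are again $L$-close. Repeating it ends at the single vertex $\Sigma$.

Let $z_i$ be independent uniform signs, independent of $O$. For a block $B$ and a point $\zeta=\sum t_BB$ of $\mathcal K$, define

$$
u_B=\frac1{\sqrt{|B|}}\sum_{i\in B}z_ie_i,\qquad
u=\frac{\sum t_Bu_B}{\|\sum t_Bu_B\|},\qquad
r_\zeta=1-2uu^\dagger,\qquad O_\zeta=Or_\zeta.
$$

The denominator does not depend on $z$ and is at least $1/\sqrt3$. For each fixed $\zeta$, the matrix $O_\zeta$ is Haar distributed and independent of $z$. At a singleton vertex, $O_\zeta$ differs from $O$ by the sign of one column, so $F$ and $\varphi$ take the same values as at $O$.

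We have $r_\zeta^{-1}\dot r_\zeta=2\,u\wedge\dot u$. On a simplex, the derivatives of $f(O_\zeta)$ are therefore combinations, with absolutely bounded coefficients, of the sums

$$
\frac1{\sqrt{|B||B'|}}\sum_{i\in B,\,j\in B'}z_iz_j\,\partial_{ij}f(O_\zeta). \tag{3.6}
$$

Here $f$ takes values in any Euclidean space. Since $\partial_{ji}=-\partial_{ij}$, the mean square of (3.6), given $O_\zeta$, is at most

$$
q_f(B,B')=\frac1{|B||B'|}\sum_{i\in B,\,j\in B'}|\partial_{ij}f|^2,
$$

evaluated at $O_\zeta$. Appendix A uses this to show that the defect is nearly constant on the whole complex.

**Lemma 3.2.** *We have $\mathbb E\sup_{\zeta\in\mathcal K}|\varphi(O_\zeta)-\varphi(O)|\le C_L/\ell$.*

### 3.3. The forced rotation

**Lemma 3.3.** *Let $A\subset I$ and $B\subset J$ be $L$-close blocks of size at least $\ell^2$. If $\eta$ is small enough in terms of $\beta$ and $L$, then*

$$
1-9\beta\le\sqrt{\tfrac12\,\mathbb E\,q_{F_M}(A,B)}+C\sqrt{\frac{\Phi(A)+\Phi(B)}n}, \tag{3.7}
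$$

*where $C$ does not depend on $\beta$ or $L$.*

*Proof.* Write $|A|=2^h$. By repeatedly taking the child with the smaller value of $\Phi$, choose blocks $A=A_h\supset\dots\supset A_0$ with $|A_s|=2^s$ and $\Phi(A_s)\le2^{s-h}\Phi(A)$. Choose a similar chain from $B$ down to a singleton $B_0$. Consider the path

$$
\mathcal C:\quad A_0,A_1,\dots,A,B,\dots,B_1,B_0.
$$

Close it by returning through all the singletons between $B_0$ and $A_0$. The resulting loop is contractible in $\mathcal K$. We bound the Hilbert–Schmidt length of $F_M(O_\zeta)$ along $\mathcal C$ from both sides.

*Lower bound.* By Lemma 3.2 and Markov's inequality, $\sup_{\mathcal K}\varphi(O_\zeta)\le\beta$ with probability at least $1-\beta$. We work on this event. The projector

$$
E(\zeta)=\mathbf 1_{(1/2,\infty)}\big(O^\dagger F(O_\zeta)O\big)
$$

is continuous on $\mathcal K$. Its range is therefore an orientable bundle over our loop.

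By (3.2), $F_M(O_\zeta)$ is within $4\beta$ of its spectral projector $p(\zeta)$ on $(1/2,\infty)$. At both ends of $\mathcal C$, the matrix $F_M(O_\zeta)$ equals $F_M(O)$. Hence $p$ is a closed loop along $\mathcal C$; call its base point $p_0$.

Along $\mathcal C$, the vector $u$ is supported in $I\cup J$, so $r_\zeta$ fixes $\mathbb R^M$. Thus (3.2) gives

$$
\|E(\zeta)-r_\zeta\mathbf 1_Ir_\zeta-p(\zeta)\|\le8\beta.
$$

On a return edge from $\{i\}$ to $\{i\pm1\}$, (3.5) gives $\|F(O_\zeta)-F(O)\|\le\pi w_{i,i\pm1}^{-1/2}\le C/\ell$. There we have
$$\|E(\zeta)-\mathbf 1_I-p_0\|\le8\beta+C/\ell.$$
Two loops of projectors at distance less than $1$ define isomorphic bundles. It follows that the direct sum of the bundles $r_\zeta\mathbf 1_Ir_\zeta$ and $p$ is orientable.

Along $\mathcal C$, the first of these projectors is constant except on the edge $(A,B)$. On that edge, $u=\cos t\,u_A+\sin t\,u_B$ with $0\le t\le\pi/2$, and its range is

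$$
(\mathbb R^I\cap u_A^\perp)\ \oplus\ \mathbb R\,(\cos2t\,u_A+\sin2t\,u_B).
$$

This bundle is not orientable. Consequently, neither is $p$.

Parallel transport $\dot x=\dot p\,x$ in the range of $p$ thus has an orthogonal holonomy of determinant $-1$. Some unit vector is carried to its opposite, so $\int\|\dot p\|\ge\pi$. The matrix $\dot p$ is off-diagonal with respect to $p$, and the spectral gap of $F_M$ is at least $1-8\beta$. Hence

$$
\sqrt2\,\|\dot p\|\le\|\dot p\|_2\le\frac{\|\dot F_M\|_2}{1-8\beta}.
$$

The expected length of $F_M$ along $\mathcal C$ is therefore at least $(1-9\beta)\sqrt2\,\pi$.

*Upper bound.* On the edge $(A,B)$, the generator is exactly $2\,u_A\wedge u_B$. This edge contributes an expected length of at most $\pi(\mathbb Eq_{F_M}(A,B))^{1/2}$. By (3.5) and (3.6), the chain inside $A$ contributes at most

$$
C\sum_{s=1}^h\frac{2^s+\ell}{2^s\sqrt n}\,2^{(s-h)/2}\sqrt{\Phi(A)}
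\le C\big(1+\ell\,2^{-h/2}\big)\sqrt{\frac{\Phi(A)}n}.
$$

We have $\ell\,2^{-h/2}\le1$, and the same estimate holds for $B$. Comparing the two bounds gives (3.7). ∎

### 3.4. Summation over scales

We now prove Theorem 3.1. Let $d(B)$ be the distance from $B$ to the index of the eigenvalue nearest to $a$. Take the maximal blocks satisfying $|B|\le\beta d(B)$. They are disjoint, satisfy $|B|\ge\beta d(B)/3$, and cover all the indices of $\Sigma$ at distance at least $1/\beta$.

Among these, keep the pairs $A\subset I$, $B\subset J$ with $\beta\le d(A)/d(B)\le1/\beta$. They are $L$-close for $L=C\beta^{-2}$, and their sizes are at least $c\beta N\delta\ge\ell^2$. Do the same near $b$. Give each pair the weight

$$
c_{AB}=|A||B|\min_{i\in A,\,j\in B}w_{ij}.
$$

On these pairs, (2.1) gives $w_{ij}\le Cn/(i-j)^2$. So the total weight of the pairs containing a given block is at most $C\beta n$.

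Near the endpoint $e\in\{a,b\}$, (2.1) also gives $w_{ij}\ge(1-\beta)\kappa(e)n/(i-j)^2$ on these pairs whenever $|i-j|\le c_\beta N$. For $t>0$,
$$\int_{\beta t}^{t/\beta}\frac{ds}{(t+s)^2}=\frac{1-\beta}{1+\beta}\cdot\frac1t.$$
Integrating over $C_\beta N\delta\le t\le c_\beta N$ shows that, for $\delta$ small enough,

$$
\sum c_{AB}\ge(1-C\beta)\mathcal A. \tag{3.8}
$$

The products $A\times B$ are disjoint, and so are the blocks. Therefore

$$
\sum c_{AB}\,\mathbb Eq_{F_M}(A,B)\le\Phi(I\cup J),\qquad
\sum c_{AB}\,\frac{\Phi(A)+\Phi(B)}n\le C\beta\,\Phi(I\cup J).
$$

Apply Minkowski's inequality to (3.7), with weights $c_{AB}$. This gives

$$
(1-C\beta)\sqrt{\mathcal A}\le\big(2^{-1/2}+C\sqrt\beta\big)\sqrt{\Phi(I\cup J)}.
$$

With (3.4) and $\beta$ small, this is the second inequality of (3.1).

For the first, let $i\in I$ and $j\in J$. Haar invariance gives $\mathbb E\,\partial_{ij}\hat F_{ij}=0$, that is,

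$$
-\mathbb E\,\big(O^\dagger(\partial_{ij}F)O\big)_{ij}=\mathbb E(\hat F_{ii}-\hat F_{jj})\ge1-2\eta.
$$

By (2.4) and Jensen's inequality, $\mathbb E\Delta_{ij}^2\ge(1-2\eta)^2w_{ij}$. Summing and using (3.8) completes the proof. ∎

## 4. A rule that attains the bound

Let $P=N\int_a^b\rho$ and $Q=N\int_{a-\delta}^{b+\delta}\rho$, and put $k=Q-P\asymp N\delta$. The seed is a uniformly random subspace $\mathcal L\subset\mathbb R^N$ of dimension $R=\lfloor(P+Q)/2\rfloor$. For a symmetric matrix $0\le X\le1$, set

$$
V(X)=\{Xx:\ (1-X)x\in\mathcal L\}. \tag{4.1}
$$

This space contains $\ker(1-X)$ and lies in the range of $X$. When $1-X$ is invertible, it is the image of $\mathcal L$ under the filter $X/(1-X)$. It is thus a variant of randomized subspace iteration [11].

Fix a small $\beta>0$ and two smooth functions with values in $[0,1]$.

* The function $g$ equals $1$ on $[a,b]$ and $0$ outside $[a-\delta,b+\delta]$. On each of the two margins, it is a fixed profile rescaled by $\delta$, equal to $1/2$ on an interval of length $(1-\beta)\delta$.
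* The function $\psi$ on $[0,1]$ vanishes exactly on $[0,\beta]$, equals $1$ exactly on $[1-\beta,1]$, and equals $1/2$ on $[1/3,2/3]$.

Let $\Pi(H)$ be the projector on $V(\psi(g(H)))$. It satisfies (2.3). Its motion is controlled by

$$\Theta=g(H_1)-g(H_0).$$

**Proposition 4.1.** *Fix $H_0$ with a regular spectrum, and $H_1$ with at most $4k$ eigenvalues in the two margins. For $N$ large in terms of $\beta$, averaging over the seed gives*

$$
\begin{aligned}
(\mathbb E\|\Delta\|^2)^{1/2}&\le C_\beta\big(\|\Theta\|+k^{-1/2}\|\Theta\|_2\big),\\
(\mathbb E\|\Delta\|_2^2)^{1/2}&\le(\sqrt2+C\beta)\|\Theta\|_2+C_\beta\sqrt k\,\|\Theta\|.
\end{aligned} \tag{4.2}
$$

The proof is in Appendix B. To use it, we need the estimates

$$
\mathbb E\|\Theta\|^2\le C_\beta\,\varepsilon^2/\delta,\qquad
\mathbb E\|\Theta\|_2^2\le(2+o(1))\mathcal A, \tag{4.3}
$$

at fixed $\beta$. Appendix C proves them for the linear term.

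**Lemma 4.2.** *In either model, for a regular spectrum, (4.3) holds with $\Theta$ replaced by the derivative $dg(H_0)[H_1-H_0]$.*

Suppose that (4.3) holds, and that the hypotheses of Proposition 4.1 fail with probability $O(N^{-10})$. Since $k\varepsilon^2/\delta\asymp n=o(\mathcal A)$, we obtain

$$
\mathcal R\le C_\beta\,\frac{\varepsilon^2\ln(1/\delta)}\delta,\qquad
\mathcal S\le(2+C\beta+o(1))\mathcal A. \tag{4.4}
$$

## 5. Stable subspaces in the GOE

Let $H_0$ and $W$ be independent GOE matrices, let $\rho$ be the semicircle density on $[-2,2]$, and fix $-2<a<b<2$. The eigenvectors of $H_0$ are Haar distributed and independent of its spectrum. By the rigidity theorem [12, Theorem 2.2], that spectrum is regular, in the sense of (2.1), with probability $1-O(N^{-10})$.

**Theorem 5.1.**

*(i) Let $N\to\infty$ and $\delta\to0$, with $\varepsilon^2\ge N^{\gamma-1}$ and $\varepsilon^2\ln(1/\delta)/\delta\to0$. Every stable sequence of selection rules satisfies*

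$$\mathcal S\ge(2-o(1))\mathcal A,$$

*and some stable sequence satisfies $\mathcal S=(2+o(1))\mathcal A$.*

*(ii) There are positive constants $c,C,\delta_0,N_0$, depending on $a,b,\gamma$, such that for $N\ge N_0$ and any $\varepsilon^2,\delta\in[N^{\gamma-1},\delta_0]$,*

$$
c\min\Big(1,\frac{\varepsilon^2\ln(1/\delta)}\delta\Big)\le\inf_\Pi\mathcal R\le C\min\Big(1,\frac{\varepsilon^2\ln(1/\delta)}\delta\Big).
$$

*Proof of the lower bounds.* Condition on the seed and on the spectrum of $H_0$.

In (i), Markov's inequality shows that the hypotheses of Theorem 3.1 hold with probability tending to one, for each fixed $\alpha$. The claim follows from
$$\|\Delta\|_2^2\ge2\|\Delta_{IJ}\|_2^2+\|\Delta_{MM}\|_2^2.$$

In (ii), we may replace $\delta$ by $\max(\delta,\varepsilon^2)$. This enlarges the class of rules and leaves the displayed minimum unchanged. Apply Theorem 3.1 with $\alpha=1/2$. For a regular spectrum, either $\mathbb E\|\Delta\|>\eta$, or

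$$
\mathcal A\le\mathbb E\|\Delta_{MM}\|_2^2\le CN\delta\,\mathbb E\|\Delta\|^2.
$$

Either alternative gives the claim.

*Proof of the upper bounds.* We may assume $\varepsilon^2\le\delta$, since $\mathcal R\le1$. We check (4.3) by the Maurey–Pisier rotation [13].

Put $H(t)=\cos t\,H_0+\sin t\,W$ and $\theta=\arctan\varepsilon\le\varepsilon$. For every $t$, the matrices $H(t)$ and $\dot H(t)$ are independent GOE matrices, and

$$
g(H(\theta))-g(H_0)=\int_0^\theta dg(H(t))[\dot H(t)]\,dt.
$$

By Lemma 4.2 and Minkowski's inequality, this difference satisfies (4.3). Irregular spectra contribute negligibly, because $dg$ has norm at most $C_\beta/\delta\le C_\beta N$.

Next, $H_1=\sqrt{1+\varepsilon^2}\,H(\theta)$. When the spectrum of $H(\theta)$ is regular, $H_1$ has at most $4k$ eigenvalues in the margins. Moreover, $g(H_1)-g(H(\theta))$ then has norm at most $C_\beta\varepsilon^2/\delta$ and rank at most $Ck$. Its squared Hilbert–Schmidt norm is at most $C_\beta n$.

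This proves (4.3), and hence (4.4). Keep $\beta$ fixed for (ii), and let $\beta\to0$ slowly enough for (i). ∎

**Remark 5.2.** The matrix $\big(1-\mathbf 1_{[a-\delta,b+\delta]}(H_1)\big)\mathbf 1_{[a,b]}(H_0)$ is obtained by multiplying $-\Theta$ by these two projectors. By (4.3), its mean squared norm is $O(\varepsilon^2/\delta)$. The inclusion studied in [1] thus holds as soon as $\delta\gg\varepsilon^2$, whereas a stable subspace requires the extra logarithm.

**Remark 5.3.** Stability cannot be dropped from (i). For the plain window $\Pi=\mathbf 1_{[a,b]}$, apply (4.3) with a margin of width $\varepsilon^2$. Outside a negligible event, $\|\Pi(H)-g(H)\|_2^2\le Cn$ for $H=H_0,H_1$. Therefore
$$\mathcal S\le(\kappa(a)+\kappa(b)+o(1))\,n\ln(1/\varepsilon^2).$$
For $\delta=\varepsilon^s$ with $1<s<2$, this is $(2/s+o(1))\mathcal A$. In that range, every stable rule moves *more* in total than the plain window does.

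## 6. Stable subspaces for covariance matrices

**Theorem 6.1.** *Consider model (C), with a regular population spectrum, Haar eigenvectors and $\varepsilon^2=N/T$. Both lower bounds of Theorem 5.1 hold in the same parameter ranges, with constants depending on the fixed data of Section 2. Both upper bounds hold if, in addition, $T\ge N\delta^{-4}$.*

*Proof.* The lower bounds used only Theorem 3.1.

For the upper bounds, put $\mathcal E=H_1-H_0$ and note that $\varepsilon\le\delta^2$. Gaussian covariance estimates [14] give $\mathbb E\|\mathcal E\|^4\le C\varepsilon^4$ and $\mathbb P(\|\mathcal E\|>\delta)\le2e^{-cN}$. Outside the latter event, Weyl's inequality shows that $H_1$ has at most $4k$ eigenvalues in the margins.

Since $\int t^2|\hat g(t)|\,dt\le C_\beta\delta^{-2}$, Duhamel's formula gives

$$
\|\Theta-dg(H_0)[\mathcal E]\|\le C_\beta\|\mathcal E\|^2/\delta^2.
$$

This remainder has mean squared norm at most $C_\beta\varepsilon^2$, and hence mean squared Hilbert–Schmidt norm at most $C_\beta n$. Lemma 4.2 now gives (4.3), and (4.4) follows. ∎

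In particular, within the range of Theorem 5.1(ii), no rule is stable unless $T\gg N\ln(1/\delta)/\delta$.

## 7. Conclusion & open problems

For GOE matrices in the regime considered here, a margin can be used to define a stable subspace exactly when $\varepsilon^2\ln(1/\delta)\ll\delta$. As $\delta\to0$, the optimal mean displacement of such a subspace is twice the value in (1.1). One half is the usual mixing across the endpoints. The other half is forced by topology and is carried by only $O(N\delta)$ levels, which is why the logarithm enters the largest angle.

Several questions remain.

* What is the exact constant in Theorem 5.1(ii)?
* What is the minimum of $\mathcal S$ over all rules, stable or not?
* Do the upper bounds of Theorem 6.1 hold without the condition $T\ge N\delta^{-4}$?
* How does the second copy of $\mathcal A$ appear in the crossover $N\varepsilon^2\asymp1$?

## Appendix A. Proof of Lemma 3.2

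Suppose that $B,B'$ are equal or joined by an edge, and that $i\in B$, $j\in B'$. Both blocks then have size at least $|i-j|/2L$. There is only one block of each size containing a given index. Summing over these pairs of blocks and using (3.5) and (3.3), we find that, almost everywhere,

$$
\sum_{B,B'}q_\varphi(B,B')\le C_L\sum_{\substack{i,j\in\Sigma\\ i<j}}\frac{|\partial_{ij}\varphi|^2}{(i-j)^2}\le\frac{C_L}{\ell^2}. \tag{A.1}
$$

It follows that $\sum q_\varphi(B,B')^2\le C_L\ell^{-4}$.

For fixed $\zeta$, the function $\varphi$ is almost surely differentiable at $O_\zeta$. By Fubini's theorem, (3.6) applies almost everywhere on each simplex.

Given $O_\zeta$, the sum (3.6) is a polynomial of degree two in the signs. By Bonami's inequality, its fourth moment is at most $81$ times the square of its second moment. In dimension at most two, Morrey's inequality bounds the oscillation of a function by a constant times the $L^4$ norm of its gradient. Each edge lies in at most $C_L$ simplices, so

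$$
\mathbb E\sum_{\text{simplices }\sigma}\Big(\operatorname*{osc}_{\zeta\in\sigma}\varphi(O_\zeta)\Big)^4\le C_L\ell^{-4}. \tag{A.2}
$$

It remains to control the vertices. Join $B$ to a singleton $\{i\}\subset B$ by the same interpolation of the vectors $u$. Formula (3.6) applies whether or not this edge belongs to $\mathcal K$, and $\varphi(O_{\{i\}})=\varphi(O)$. Hence

$$
\mathbb E|\varphi(O_B)-\varphi(O)|^2\le C\,\mathbb Eq_\varphi(\{i\},B).
$$

Averaging over $i\in B$ replaces the right-hand side by $C\,\mathbb Eq_\varphi(B,B)$. By (A.1), the sum over all vertices is at most $C_L\ell^{-2}$. Together with (A.2), this proves the lemma. ∎

## Appendix B. Proof of Proposition 4.1

The difference $\Pi(H)-g(H)$ has norm at most one and is supported on the margins. Hence $\|\Delta\|_2\le\|\Theta\|_2+C\sqrt k$. Since also $\|\Delta\|\le1$, this proves (4.2) when $\|\Theta\|>\beta$. From now on, assume $\|\Theta\|\le\beta$.

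**Interpolation.** For $t\in[0,1]$, put
$$Y_t=g(H_0)+t\Theta,\qquad X=\psi(Y_t),\qquad\xi=\dot X.$$
We work in an eigenbasis of $Y_t$. In this appendix, $I,M,J$ index the eigenvalues of $X$ equal to $1$, in $(0,1)$, and equal to $0$, respectively. Let $m$ be the multiplicity of $1/2$, and put $r=R-|I|$ and $r'=N-R-|J|$.

Weyl's inequality and (2.1) give $r,r'\le k/2+\ell+1$ and $m\ge(1-C\beta)k$. Since $r+r'=|M|\ge m$,

$$
r,r'=(\tfrac12+O(\beta))k,\qquad m=(1+O(\beta))k. \tag{B.1}
$$

Also $|I|,|J|\ge cN\ge k$.

The entries of $\xi$ are those of $\Theta$ multiplied by divided differences of $\psi$. Thus $\xi_{II}$ and $\xi_{JJ}$ vanish, and

$$
\sqrt2\,\|\xi_{IJ}\|_2\le\frac{\|\Theta\|_2}{1-2\beta}. \tag{B.2}
$$

Since $\psi$ is smooth, $\xi$ is bounded by $C_\beta$ times $\Theta$ in each of the two norms.

**The derivative of the subspace.** Almost surely, for every $t$,
$$\mathcal L^\perp\cap\ker(1-X)=\{0\},\qquad\mathcal L\cap\ker X=\{0\}.$$
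Indeed, $Y_t$ has an eigenbasis analytic in $t$, and $\ker(1-X)$ is spanned by at most $R-2$ of its vectors. As $t$ varies, the lines in these spans form finitely many families of dimension at most $R-2$. For a given line, lying in $\mathcal L^\perp$ imposes $R$ conditions on $\mathcal L$, so the exceptional seeds form a null set. The second intersection is treated in the same way.

Consequently, the spaces
$$K=\{x:(1-X)x\in\mathcal L\},\qquad K'=\{y:Xy\in\mathcal L^\perp\}$$
vary smoothly, with dimensions $R$ and $N-R$. The maps $X:K\to V(X)$ and $1-X:K'\to V(X)^\perp$ are bijective.

For $x\in K_s$ and $y\in K'_t$, we have $\langle X_ty,(1-X_s)x\rangle=0$. Therefore
$$\langle(1-X_t)y,X_sx\rangle=\langle y,(X_s-X_t)x\rangle.$$
Divide by $s-t$ and let $s\to t$. The derivative of the projector is $\mathcal B(\xi)+\mathcal B(\xi)^\dagger$, where $\mathcal B(\xi):V\to V^\perp$ is defined by

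$$
\langle(1-X)y,\mathcal B(\xi)Xx\rangle=\langle y,\xi x\rangle\qquad(x\in K,\ y\in K'). \tag{B.3}
$$

**Gaussian coordinates.** Fix $t$. The spaces $\mathcal L\cap\mathbb R^{M\cup J}$ and $\mathcal L^\perp\cap\mathbb R^{I\cup M}$ are uniformly distributed, with dimensions $r$ and $r'$. Represent them as the ranges of standard Gaussian matrices $\Gamma$ and $\Gamma'$, with rows indexed by $M\cup J$ and $I\cup M$. Given $\mathcal L$, we draw them independently from the Gaussian laws conditioned on these ranges.

The matrices $\Gamma$ and $\Gamma'$ are not independent. However, their joint law is invariant under separate rotations of the blocks $\Gamma_J$ and $\Gamma'_I$, because the law of $\mathcal L$ is invariant under rotations of $\mathbb R^J$ and $\mathbb R^I$.

Put $f=X/(1-X)$ on $M$, and define
$$Z=(\Gamma_M^\dagger f^2\Gamma_M)^{-1/2},\qquad Z'=(\Gamma_M'^\dagger f^{-2}\Gamma'_M)^{-1/2}.$$
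Every $x\in K$ satisfies, for some $v\in\mathbb R^r$,

$$
x=Xx+\Gamma Zv,\qquad Xx=x_I+f\Gamma_MZv,\qquad\|Xx\|^2=\|x_I\|^2+\|v\|^2.
$$

Similarly, $y=(1-X)y+\Gamma'Z'v'$, with $\|(1-X)y\|^2=\|y_J\|^2+\|v'\|^2$.

Let $\Gamma_0$ consist of the $m$ rows of $\Gamma$ on which $f=1$. Then $Z^2\le(\Gamma_0^\dagger\Gamma_0)^{-1}$. The Gaussian pseudoinverse bound [11, Proposition 10.4] gives
$$\mathbb P\Big(\|Z\|\ge\frac{e\sqrt m}{m-r+1}\,s\Big)\le s^{-(m-r)}\qquad(s\ge1).$$
Each diagonal entry of $(\Gamma_0^\dagger\Gamma_0)^{-1}$ is the reciprocal of a $\chi^2_{m-r+1}$ variable. With (B.1), these facts yield

$$
(\mathbb E\|Z\|^8)^{1/8}\le\frac C{\sqrt k},\qquad
\big(\mathbb E(\operatorname{tr}Z^2)^2\big)^{1/2}\le\frac r{m-r-3}\le1+C\beta. \tag{B.4}
$$

The same bounds hold for $Z'$.

**Operator norm.** For any deterministic symmetric $\xi$, (B.3) gives

$$
\|\mathcal B(\xi)\|\le\|\xi\|+\|\xi\Gamma\|\|Z\|+\|\xi\Gamma'\|\|Z'\|+\|\Gamma'^\dagger\xi\Gamma\|\|Z\|\|Z'\|.
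$$

Put $\nu=\|\xi\|_2+\sqrt k\,\|\xi\|$. By the standard Gaussian norm bounds [14], $\|\xi\Gamma\|$ and $\|\xi\Gamma'\|$ have $L^8$ norms at most $C\nu$. The $L^8$ norms of $\|\Gamma'_M\|$ and $\|\Gamma'_I\|$ are at most $C\sqrt k$ and $C\sqrt{|I|}$.

We may multiply $\Gamma'_I$ by an independent Haar rotation without changing the joint law. Both $\Gamma'_I$ and $\xi\Gamma$ have rank at most $k$. A $k\times k$ corner of this rotation has operator norm at most $C\sqrt{k/|I|}$ in $L^4$. Hence $\|\Gamma'^\dagger\xi\Gamma\|$ has $L^4$ norm at most $C\sqrt k\,\nu$. Hölder's inequality and (B.4) now give

$$
(\mathbb E\|\mathcal B(\xi)\|^2)^{1/2}\le C\big(\|\xi\|+k^{-1/2}\|\xi\|_2\big). \tag{B.5}
$$

Integration over $t$ proves the first line of (4.2).

**Hilbert–Schmidt norm.** Write $\xi=\xi^{\rm far}+\xi^{\rm near}$, where $\xi^{\rm far}$ consists of the $IJ$ and $JI$ blocks. The matrix $\xi^{\rm near}$ has rank at most $2|M|$ and norm at most $2\|\xi\|$. The map $\mathcal B$ does not increase rank, so (B.5) gives

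$$
\mathbb E\|\mathcal B(\xi^{\rm near})\|_2^2\le Ck\|\xi\|^2.
$$

In the orthonormal coordinates $(x_I,v)$ and $(y_J,v')$,

$$
\mathcal B(\xi^{\rm far})=\xi_{JI}\ \oplus\ (\Gamma'_IZ')^\dagger\,\xi_{IJ}\,\Gamma_JZ.
$$

Average over the two separate rotations. The mean squared Hilbert–Schmidt norm of the second summand is

$$
\|\xi_{IJ}\|_2^2\ \mathbb E\left[\frac{\|\Gamma'_IZ'\|_2^2}{|I|}\cdot\frac{\|\Gamma_JZ\|_2^2}{|J|}\right].
$$

Since $\Gamma_J$ is independent of $Z$,
$$\mathbb E\|\Gamma_JZ\|_2^4\le|J|(|J|+2)\,\mathbb E(\operatorname{tr}Z^2)^2,$$
and similarly for $\Gamma'_IZ'$. By Cauchy–Schwarz and (B.4), the expectation of the product is at most $1+C\beta$. With (B.2), we obtain

$$
2\,\mathbb E\|\mathcal B(\xi^{\rm far})\|_2^2\le(2+C\beta)\|\Theta\|_2^2.
$$

The derivative of the projector has Hilbert–Schmidt norm $\sqrt2\,\|\mathcal B(\xi)\|_2$. Adding the two parts and integrating over $t$ proves the second line of (4.2). ∎

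## Appendix C. Proof of Lemma 4.2

Put $\mathcal E=H_1-H_0$ and $\xi=dg(H_0)[\mathcal E]$. In the eigenbasis of $H_0$,

$$
\xi_{ij}=\frac{g(\lambda_i)-g(\lambda_j)}{\lambda_i-\lambda_j}\,\mathcal E_{ij},
$$

with the quotient read as $g'(\lambda_i)$ on the diagonal.

The pairs with one eigenvalue in $[a,b]$ and the other outside $[a-\delta,b+\delta]$ contribute $(2+o(1))\mathcal A$ to $\mathbb E\|\xi\|_2^2$. Every other nonzero entry has an index in a margin. The quotient is at most $C_\beta\min(\delta^{-1},|\lambda_i-\lambda_j|^{-1})$ in absolute value. By (2.1), these entries contribute at most $C_\beta k\varepsilon^2/\delta=o(\mathcal A)$.

For the operator norm, let $U_s$ index the eigenvalues within $2^s\delta$ of $\{a,b\}$, for $s\ge1$. In both models, Gaussian norm bounds [14] and (2.1) give

$$
(\mathbb E\|\mathcal E_{U_sU_s}\|^2)^{1/2}\le C\varepsilon\sqrt{|U_s|/N}\le C\varepsilon\sqrt{2^s\delta}.
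$$

Since $\int|t\hat g(t)|\,dt\le C_\beta/\delta$, we have $\|\xi_{U_1U_1}\|\le C_\beta\|\mathcal E_{U_1U_1}\|/\delta$.

The entries added in passing from $U_s$ to $U_{s+1}$ form two rectangles. Up to transposition, each has its columns in $U_{s+1}\setminus U_s$. Split these columns according to whether $g(\lambda_j)$ is $0$ or $1$. On each piece, the numerator is a bounded function of the row alone. The rows on which it is nonzero are separated in energy from all the columns by at least $2^{s-1}\delta$.

The theorem of Bhatia, Davis and McIntosh [15] states that, if $|x_i-y_j|\ge d$ for all $i,j$, then dividing the entries of a matrix by $x_i-y_j$ multiplies its operator norm by at most $C/d$. Each piece therefore has norm at most $C\|\mathcal E_{U_{s+1}U_{s+1}}\|/(2^s\delta)$. Summing over $s$ gives

$$
(\mathbb E\|\xi\|^2)^{1/2}\le C_\beta\,\varepsilon\sum_{s\ge0}(2^s\delta)^{-1/2}\le C_\beta\,\varepsilon/\sqrt\delta.\qquad∎
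$$
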